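# Sharp Dynamic Range Thresholds for Three Estimators of Pairwise Comparison Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massimino and Davenport compare two ways of recovering a pairwise comparison matrix from binary outcomes: one-bit matrix completion followed by a Borda count, and direct maximum likelihood over the ratings. We determine how widely the ratings can be spread before each breaks down. We consider $n$ items with worst-case ratings in $[0,\rho]$ and about $m=n^{1+\gamma}$ random logistic comparisons, where $\rho=\beta\log n$ and $0<\gamma\le1$, $\beta>0$ are fixed. To leading order, the threshold for matrix completion is $\rho=\frac12\log(m/n)$. Above it we construct ratings for which the Borda count reverses a constant fraction of the pairs, across a polynomially wide range of nuclear norm radii. The direct approach orders almost all well-separated pairs correctly for every $\beta$. Its threshold for recovering the matrix is $\log(m/n)$ under an $\ell_1$ constraint of radius $n\rho$, and $2\log(m/n)$ under a box constraint.

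**Key words.** matrix completion, ranking, pairwise comparisons, dynamic range, Borda count, Bradley-Terry-Luce model

## 1. Introduction

In a large tournament or preference survey, the best items can be far better than the worst, so that many comparisons have an almost certain outcome. In this paper we ask how much of this imbalance some standard ranking methods can tolerate. Give item $i$ a rating $r_i\in[0,\rho]$ and form the matrix $M=r\mathbf 1^T-\mathbf 1r^T$ of rating differences, where $\mathbf 1$ is the all-ones vector. We call $\rho$ the *dynamic range*. From about $m$ random comparisons we wish to rank the items, and to find $\widehat M$ with small *error* $n^{-2}\|\widehat M-M\|_F^2$.

Massimino and Davenport [9] study two approaches. The first applies one-bit matrix completion [3] and ranks the items by a Borda count. Their Theorem 2.1 bounds its error by an absolute constant times $\rho\sqrt{n/m}$. The second maximizes the likelihood over nonnegative rating vectors in an $\ell_1$ ball, and they report a gain of $\sqrt n$. The two bounds concern different sets of ratings, however. An $\ell_1$ ball needs radius $n\rho$ to contain $[0,\rho]^n$, and with that radius the bound in their Theorem 3.1 does not tend to zero for any $m\le n^2$.

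We compare the approaches on the common set $[0,\rho]^n$, together with the variant that uses this box as its constraint. For $m=n^{1+\gamma}$ and $\rho=\beta\log n$ we obtain the following worst-case thresholds, leaving aside the cases of equality.

| Estimator | Error tends to zero when | Ranks correctly when |
|---|---|---|
| Matrix completion and Borda count | $\beta<\gamma/2$ | $\beta<\gamma/2$ |
| Direct, $\ell_1$ radius $n\rho$ | $\beta<\gamma$ | always |
| Direct, box constraint | $\beta<2\gamma$ | always |

Here ranking correctly means misordering only $o(n^2)$ of the pairs whose ratings differ by at least one. Above each threshold we give an example with error at least of order $\log^2n$. Thus, up to factors $n^{o(1)}$, the three estimators need $ne^{2\rho}$, $ne^{\rho}$ and $ne^{\rho/2}$ comparisons to recover $M$.

Section 2 treats matrix completion and Section 3 treats the direct approach. Section 4 relates the results to earlier work.

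## 2. Limits of One-Bit Matrix Completion

We first fix the observation model. Let $\gamma\in(0,1]$ and $\beta>0$ be fixed, and put
$$m=n^{1+\gamma},\qquad d=m/n,\qquad p=m/n^2,\qquad \rho=\beta\log n .$$
As in [3], each ordered pair $(i,j)$ belongs to $\Omega$ independently with probability $p$. For $(i,j)\in\Omega$ we observe an independent sign $Y_{ij}$, which equals $+1$ ($i$ beats $j$) with probability $f(M_{ij})$, where $f(x)=(1+e^{-x})^{-1}$. An *upset* is a comparison won by an item of strictly lower rating.

Throughout, $n$ is large, and "with high probability" means with probability tending to one. The positive constants $c,C$ may depend on the fixed parameters and may change from line to line.

The log-likelihood is $F(X)=\sum_{(i,j)\in\Omega}\log f(Y_{ij}X_{ij})$. The matrix approach computes
$$\widehat M\in\arg\max_X F(X)\quad\text{subject to}\quad\|X\|_*\le\tau,\quad\|X\|_\infty\le\rho, \tag{2.1}$$
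where $\|X\|_*$ is the nuclear norm and $\|X\|_\infty$ is the largest absolute entry. It then ranks by the Borda count
$$\widehat r=\frac{(\widehat M-\widehat M^T)\mathbf 1}{2n}. \tag{2.2}$$
The radius used in [9] is $\tau=\sqrt2\rho n$.

**Theorem 2.1.**

*(a) If $\beta<\gamma/2$ and $\tau=\sqrt2\rho n$, then for any ratings in $[0,\rho]^n$, with high probability, (2.1) has error $o(1)$ and (2.2) ranks correctly.*

*(b) Let $\beta>\gamma/2$, $0<\theta<1/2$ and $\omega_n\to\infty$. There are ratings in $[0,\rho]^n$ taking four values with the following properties. The best group $G_1$ and the second-best group $G_2$ each contain at least $cn$ items, and their ratings differ by at least $c\log n$. With high probability, simultaneously for all $\tau\in[\omega_nn,\,nd^\theta]$, every solution of (2.1) has error at least $c\log^2n$ and satisfies*
$$\widehat r_i<\widehat r_j\quad\text{for all but }o(n^2)\text{ pairs }(i,j)\in G_1\times G_2 .$$

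Part (a) follows from [3] and is included to show that (b) is sharp. Part (b) covers the radius $\sqrt2\rho n$, the oracle radius $\|M\|_*$, and any data-driven choice in the stated interval. At radii of order $n\sqrt d$, the feasible set already contains the matrix of observed signs.

In particular, the constant in [9, Theorem 2.1] cannot be absolute. Conditioning on $|\Omega|$ shows that this is also true when the number of observations is fixed.

The idea behind (b) is that the program can always use spare nuclear norm to fit noise. This is more profitable than increasing any entry beyond $\frac12\log d$. The larger entries of $M$ therefore act only as inequality constraints, and the matrix of least nuclear norm that satisfies them can have its row sums in the wrong order.

*Proof.* The matrix $\widehat r\mathbf 1^T-\mathbf 1\widehat r^T$ is the orthogonal projection of $\widehat M$ onto the space of pairwise comparison matrices. Hence
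$$\|\widehat M-M\|_F^2\ge\sum_{i,j}(\widehat r_i-\widehat r_j-M_{ij})^2. \tag{2.3}$$
For the logistic model and $m\ge4n\log n$, Theorem 1 of [3] bounds the error at $\tau=\sqrt2\rho n$ by $C\rho e^\rho\sqrt{n/m}$, with probability at least $1-C/n$. Together with (2.3), this gives (a). We now prove (b).

*The construction.* Put $\ell=\frac12\log d$. Fix $0<\epsilon<1-2\theta$ with $(1+3\epsilon)\ell\le\rho$. Take groups $G_1,\dots,G_4$ with ratings $\rho,\ \rho-\epsilon\ell,\ \epsilon\ell,\ 0$ and sizes $\pi_an+O(1)$, where
$$\pi=\left(\tfrac{\epsilon}{20},\ \tfrac{\epsilon}{20},\ \tfrac78-\tfrac{\epsilon}{10},\ \tfrac18\right).$$
Call $G_1\cup G_2$ and $G_3\cup G_4$ the *tiers*. An entry is *inner* if both indices lie in one tier, and *outer* otherwise. Write $F=F_{\rm in}+F_{\rm out}$ accordingly. Inner entries have $|M_{ij}|\le\epsilon\ell$, and outer entries have $|M_{ij}|\ge(1+\epsilon)\ell$.

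For $z\in[\epsilon,1]$ let
$$Z(z)=\begin{pmatrix}0&z&1&1\\-z&0&1&1+z^2\\-1&-1&0&z\\-1&-1-z^2&-z&0\end{pmatrix}. \tag{2.4}$$
For $0<\lambda\le\ell$, set $z=\min\{1,\epsilon\ell/\lambda\}$ and let $X^\lambda$ equal $\lambda Z_{ab}(z)$ on $G_a\times G_b$. Apart from the two blocks joining $G_2$ and $G_4$, this is $M$ clipped to $[-\lambda,\lambda]$. On every entry with $M_{ij}\ge0$,
$$\min\{M_{ij},\lambda\}\le X^\lambda_{ij}\le M_{ij}. \tag{2.5}$$
The norm $\|X^\lambda\|_*$ is continuous in $\lambda$ and of order $\lambda n$. Given $\tau$, choose the largest $\lambda\le\ell$ with $\|X^\lambda\|_*\le\tau$. Then $X^\lambda$ is feasible and $\lambda\to\infty$.

Let $P$ be the orthogonal projection onto the span of the four group indicators and the restrictions of $\widehat r$ to the two tiers. Its rank is at most six. We will establish two claims.

- **(A)** For $a<b$, the average of $(\widehat M_{ij}-\widehat M_{ji})/2$ over $G_a\times G_b$ is at least the value of $\min\{M_{ij},\lambda\}$ on that block, minus $o(\lambda)$.
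- **(B)** $\|P\widehat MP\|_*\le\|X^\lambda\|_*+O(n)$.

*The good event.* We use Lemma 2.2 below for four choices of a function and a set of entries:

- $\log f$ on all entries;
- $\log f$ on the inner entries;
- $y\mapsto(\ell-\sqrt\ell-y)_+$ on the outer entries;
- $y\mapsto\min\{1,(1-y)_+\}$ on $G_4\times G_4$.

On feasible matrices, each of the four deviations is at most $2\tau\sqrt d\log^2n=o(m)$.

At $X^\ell$, an outer comparison costs at most $2\rho$ in log-likelihood if it is an upset, and at most $e^{-\ell}$ otherwise. The expected number of outer upsets is at most $me^{-(1+\epsilon)\ell}$. So with high probability
$$F_{\rm out}(X^\ell)\ge-3me^{-\ell}=-3n\sqrt d. \tag{2.6}$$
None of these events depends on $\tau$. The rest of the proof is deterministic, and its estimates are uniform in $\tau$ and $\widehat M$.

Let $D(a,b)=\int_b^a(f(a)-f(y))\,dy$. This is the Kullback-Leibler divergence between Bernoulli laws with means $f(a)$ and $f(b)$. By (2.5) and skew-symmetry, $D(M_{ij},X^\lambda_{ij})\le e^{-\lambda}$. Since $F(\widehat M)\ge F(X^\lambda)$, we obtain
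$$\frac1{n^2}\sum_{i,j}D(M_{ij},\widehat M_{ij})\le e^{-\lambda}+\frac{4\tau}{n}e^{-\ell}\log^2n. \tag{2.7}$$

*The claims when $\lambda<\ell$.* Here $\tau=\|X^\lambda\|_*=O(n\log n)$, so (B) is immediate. For an entry with $M_{ij}>0$, put $y_{ij}=\min\{M_{ij},\lambda\}-\sqrt\lambda$, which is nonnegative. The integral formula gives
$$D(M_{ij},b)\ge\big(f(y_{ij}+1)-f(y_{ij})\big)(y_{ij}-b)_+\ge ce^{-\lambda+\sqrt\lambda}(y_{ij}-b)_+ .$$
By (2.7), the average of $(y_{ij}-\widehat M_{ij})_+$ over these entries is at most
$$C\big(e^{-\sqrt\lambda}+e^{-\sqrt\ell}\log^3n\big)=o(1).$$
The same holds with $-\widehat M_{ji}$ in place of $\widehat M_{ij}$. This proves (A).

*Claim (A) when $\lambda=\ell$.* Now $X^\ell=M$ on the inner entries. Let $\Delta$ equal $\widehat M-M$ on the inner entries and zero elsewhere. We have $D(a,b)\ge ce^{-|a|}\min\{1,(a-b)^2\}$ and $\|\Delta\|_\infty\le2\rho$. So (2.7) gives
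$$\|\Delta\|_F^2\le Cn^2\rho^2d^{\epsilon/2+\theta-1/2}\log^2n=o(n^2). \tag{2.8}$$
This proves (A) for the inner blocks.

For any orthogonal projection $R$, we have the pinching inequality
$$\|X\|_*\ge\|RXR\|_*+\|R^\perp XR^\perp\|_*,\qquad R^\perp=I-R.$$
In particular, deleting the outer entries of a matrix does not increase its nuclear norm. With $\nu=\|X^\ell\|_*\le\tau$, it follows that $\|\Delta\|_*\le\tau+\nu$. Hence $X^\ell+(1-\eta)\Delta$ is feasible for $\eta=2\nu/(\tau+\nu)\le 1$. Optimality of $\widehat M$ and concavity of $F_{\rm in}$ give
$$-F_{\rm out}(\widehat M)\le-F_{\rm out}(X^\ell)+\eta\big(F_{\rm in}(\widehat M)-F_{\rm in}(X^\ell)\big).$$
The expectation of $F_{\rm in}$ is maximized at $X^\ell$, so the last difference is at most $4\tau\sqrt d\log^2n$. With (2.6), this yields $-F_{\rm out}(\widehat M)\le Cme^{-\ell}\log^3n$.

For $h\ge0$ we have $(h-y)_+\le-2e^h\log f(y)$. Taking $h=\ell-\sqrt\ell$, we see that the sum of $(h-Y_{ij}\widehat M_{ij})_+$ over observed outer entries is $o(m)$. Now apply the third deviation bound. Since $Y_{ij}=\operatorname{sign}M_{ij}$ with probability at least $1/2$, we obtain
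$$\sum_{\rm outer}\big(h-\operatorname{sign}(M_{ij})\widehat M_{ij}\big)_+=o(n^2).$$
This proves (A) for the outer blocks.

*Claim (B) when $\lambda=\ell$.* We first show that
$$\tau\le\|X^\ell+\Delta\|_*+400n. \tag{2.9}$$
Let $\Omega_0$ consist of the observed entries of $G_4\times G_4$ with $Y_{ij}\widehat M_{ij}\le1$. The signs on this block are fair. So for any fixed real $x$, the expectation of $\min\{1,(1-Y_{ij}x)_+\}$ is at least $1/2$. The fourth deviation bound gives
$$|\Omega_0|\ge p|G_4|^2/2-o(m)\ge m/200 .$$

Let $E$ equal $Y$ on $\Omega_0$ and zero elsewhere, so that $\|E\|_*\le\sqrt{n|\Omega_0|}$. Put $t=400n/\sqrt{n|\Omega_0|}=o(1)$. If (2.9) fails, then $X^\ell+\Delta+tE$ is feasible. By (2.6), its log-likelihood is at least
$$F_{\rm in}(\widehat M)+f(-2)\,t|\Omega_0|-3n\sqrt d\;>\;F_{\rm in}(\widehat M)\;\ge\;F(\widehat M),$$
because $400f(-2)/\sqrt{200}>3$. This contradiction proves (2.9).

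The range of $P$ is spanned by vectors that are each supported in one tier, and it contains the group indicators. The inner part of $P^\perp\widehat MP^\perp$ is therefore $P^\perp\Delta P^\perp$. Pinching twice gives
$$\tau\ge\|P\widehat MP\|_*+\|P^\perp\Delta P^\perp\|_*\ge\|P\widehat MP\|_*+\|\Delta\|_*-2\sqrt6\,\|\Delta\|_F .$$
Combining this with (2.8) and (2.9) proves (B).

*The reversal.* Choose an orthonormal basis of the range of $P$ that begins with the normalized group indicators. Let $B$ represent $P(\widehat M-\widehat M^T)P/(2n\lambda)$ in this basis, padded with zeros to size $6\times6$. In the same basis, $X^\lambda/(n\lambda)$ is represented by $W(z)+o(1)$, where $W(z)$ is defined in Lemma 2.3.

By (A) and (B), the matrix $B$ satisfies the hypotheses of that lemma up to $o(1)$. The pairs $(B,z)$ lie in a compact set, so the lemma implies $B-W(z)\to0$. Both $\mathbf 1$ and $\widehat r$ lie in the range of $P$. Therefore
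$$\|\widehat r-X^\lambda\mathbf 1/n\|_2=o(\lambda\sqrt n).$$
The vector $X^\lambda\mathbf 1/n$ is constant on each group. Its value on $G_2$ exceeds its value on $G_1$ by
$$\lambda\big(\pi_4z^2-(\pi_1+\pi_2)z+o(1)\big)\ge\lambda\big(\epsilon^2/40-o(1)\big).$$
Thus all but $o(n^2)$ pairs in $G_1\times G_2$ are reversed. Each reversed pair contributes at least $(\epsilon\ell)^2$ to (2.3), which gives the error bound. ∎

**Lemma 2.2.** *Let $\Lambda$ be a deterministic set of entries, and let $\psi$ be 1-Lipschitz with $|\psi(0)|\le\log n$. Put $\Psi(X)=\sum_{(i,j)\in\Omega\cap\Lambda}\psi(Y_{ij}X_{ij})$. With high probability,*
$$|\Psi(X)-\mathbb E\Psi(X)|\le(n+\|X\|_*)\sqrt d\log^2n\qquad\text{for all }X\text{ with }\|X\|_*\le n^2 .$$

*Proof.* We use the argument of [3]. Let $\Xi$ have independent fair signs on $\Omega\cap\Lambda$ and zeros elsewhere. The matrix Bernstein inequality gives $\mathbb E\|\Xi\|\le C\sqrt{d\log n}$ for the operator norm. For $t\ge n$, symmetrization, contraction and norm duality give
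$$\mathbb E\sup_{\|X\|_*\le t}|\Psi(X)-\mathbb E\Psi(X)|\le|\psi(0)|\sqrt m+4t\,\mathbb E\|\Xi\|\le Ct\sqrt{d\log n}.$$
By Markov's inequality, the supremum exceeds $\frac12t\sqrt d\log^2n$ with probability $O(\log^{-3/2}n)$. Take a union bound over the $O(\log n)$ radii $t=2^jn\le 2n^2$. ∎

**Lemma 2.3.** *For $z\in[\epsilon,1]$, let $W=W(z)$ have entries $\sqrt{\pi_a\pi_b}\,Z_{ab}(z)$, padded with zeros to size $6\times6$. Suppose that $B$ is skew-symmetric, that $\|B\|_*\le\|W\|_*$, and that $B_{ab}\ge W_{ab}$ for all $1\le a<b\le4$ with $(a,b)\ne(2,4)$. Then $B=W$.*

*Proof.* The Pfaffian $W_{12}W_{34}-W_{13}W_{24}+W_{14}W_{23}$ vanishes by (2.4). So $W$ has rank two, with equal nonzero singular values $\sigma$. Define a skew-symmetric matrix $\widetilde W$ on the same four coordinates by
$$(\widetilde W_{12},\widetilde W_{13},\widetilde W_{14},\widetilde W_{23},\widetilde W_{24},\widetilde W_{34})=(W_{34},-W_{24},W_{23},W_{14},-W_{13},W_{12}).$$
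It has the same Pfaffian and Frobenius norm as $W$, and direct multiplication gives $W\widetilde W=0$. Put
$$\kappa=\frac{W_{24}}{W_{13}}=(1+z^2)\sqrt{\pi_4/\pi_3}\le\frac2{\sqrt6}<1,\qquad Q=\frac{W+\kappa\widetilde W}{\sigma}.$$
The nonzero singular values of $Q$ are $1,1,\kappa,\kappa$, and its top singular space is the range of $W$. We have $Q_{24}=0$ and $Q_{13}=(1-\kappa^2)W_{13}/\sigma>0$. The entries $Q_{12},Q_{14},Q_{23},Q_{34}$ are also positive. Hence
$$\|B\|_*\ge\langle Q,B\rangle\ge\langle Q,W\rangle=\|W\|_*,$$
and both inequalities must be equalities. The first forces the row space of $B$ into the two-dimensional range of $W$. Being skew-symmetric, $B$ is then a multiple of $W$. The second forces $B_{12}=W_{12}$. ∎

## 3. Limits of the Direct Approach

For a vector $x$, write $F(x)=F(x\mathbf 1^T-\mathbf 1x^T)$. We consider the two programs
$$\max F(x)\quad\text{subject to}\quad x\ge0,\quad\|x\|_1\le n\rho, \tag{3.1}$$
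$$\max F(x)\quad\text{subject to}\quad x\in[0,\rho]^n. \tag{3.2}$$
The first is the program of [9], with the smallest radius that covers $[0,\rho]^n$. By the error of $x$ we mean that of $x\mathbf 1^T-\mathbf 1x^T$. If $u=x-r$ has mean $\bar u$, this equals $\frac2n\sum_i(u_i-\bar u)^2$.

Diagonal observations play no role here, and we discard them. Let $A_{ij}\in\{0,1,2\}$ count the comparisons between $i$ and $j$. For a set $S$ of items, write
$$\partial_SF(x)=\sum_{i\in S}\frac{\partial F}{\partial x_i}(x)=\sum_{i\in S}\Big(\text{wins of }i-\sum_jA_{ij}f(x_i-x_j)\Big). \tag{3.3}$$
Comparisons inside $S$ cancel in this sum, and $\partial_SF=-\partial_{S^c}F$.

**Theorem 3.1.** *Let $\beta_*=\gamma$ for (3.1) and $\beta_*=2\gamma$ for (3.2). The following statements hold for each program.*

*(a) For every $\beta>0$ and any ratings in $[0,\rho]^n$, with high probability, every solution has at most $Cn^2(\log n)/d$ pairs with $r_i\ge r_j+1$ and $x_i\le x_j$.*

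*(b) If $\beta<\beta_*$, then for any ratings in $[0,\rho]^n$, with high probability, every solution has error $o(1)$.*

*(c) If $\beta>\beta_*$, there are ratings in $[0,\rho]^n$ for which, with high probability, every solution has error at least $c\log^2n$.*

The example for (3.2) has two large groups and a few items halfway between them. A middle item nearly always loses to the top group and beats the bottom group. When one middle item happens to beat another, the likelihood tries to separate the two, and this pushes the large groups apart.

*Proof.* We use Lemmas 3.2–3.4 below. Part (a) follows from Lemma 3.2, since $H(a,b)\ge H(1,0)>0$ whenever $a\ge1$ and $b\le0$.

*Part (b) for (3.1).* In the notation of Lemma 3.3, $w_*\ge cde^{-\rho}\ge n^c$, so $\delta\le n^{-c}$. Translate the solution so that $\min x=0$. Then $\min u\le0$.

For $t\ge0$, the coordinates in $S_t=\{i:u_i>t\}$ can be lowered, so $\partial_{S_t}F(x)\ge0$. Lemma 3.3 gives $\max u\le\delta$.

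If the $\ell_1$ constraint is slack, then the coordinates in $S_t^c$ can be raised for every $t$, and the lemma gives $\max u-\min u\le\delta$. If it is tight, then $\sum_iu_i\ge0$. As $-\rho\le u_i\le\delta$, this implies $\sum_iu_i^2\le n\delta(\delta+\rho)$. In both cases the error is $o(1)$.

*Part (b) for (3.2).* Divide the items into *cells* according to the integer part of their rating. Call a cell, and its items, *heavy* if it has at least $\zeta n$ items, where $\zeta=\log^{-4}n$.

Suppose first that all heavy ratings are within $\rho/2$ of each other. We always have $|u_i-u_j|\le2\rho$. Applying Lemma 3.2 to pairs of heavy items, and this crude bound to the remaining pairs, bounds the error by
$$C\rho^2\big(e^{\rho/2}(\log n)/d+\rho\zeta\big)=o(1).$$

Otherwise, two heavy cells $I,J$ contain ratings more than $\rho/2$ apart. Every point of $[0,\rho]$ is within $\rho/2$ of one of these two ratings. There are three kinds of cut:

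- A cut that splits $I$ or $J$ has weight at least $c\zeta d$.
- A cut that separates $I$ from $J$ has weight at least $c\zeta^2me^{-\rho}$.
- Any other cut separates some item from $I\cup J$, and has weight at least $c\zeta de^{-\rho/2}$.

Since $\beta<2\gamma\le1+\gamma$, we get $w_*\ge n^c$. For $t\ge0$ the coordinates in $S_t$ can be lowered, and for $t<0$ those in $S_t^c$ can be raised. Lemma 3.3 now gives $\max u-\min u=o(1)$.

*Part (c) for (3.1).* Let $r_1=\rho$ and let all other ratings be zero. The expected number of losses of item 1 is at most $2de^{-\rho}=o(1)$. So with high probability it has wins and no losses, and $F$ is strictly increasing in $x_1$.

Every solution then has $\|x\|_1=n\rho$. It also has $\min x=0$, since otherwise we could translate it downward and raise $x_1$. Thus $\bar u=\rho(1-1/n)$, while by Lemma 3.4 more than $n/100$ items have $u_i\le K$. The error is at least $c\rho^2$.

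*Part (c) for (3.2).* Fix $\epsilon>0$ with $3\epsilon<\beta-2\gamma$. If $\gamma<1$, require also $2\epsilon<1-\gamma$. Put
$$s=\epsilon\log n,\qquad g=2\log d+2s,\qquad k=\lceil n/d\rceil .$$
Give a set $V_0$ of $k$ items the rating $g/2$. Divide the others as evenly as possible into $V_+$, with rating $g$, and $V_-$, with rating $0$. The number $U$ of upsets satisfies
$$\mathbb EU\le2p\big(kne^{-g/2}+n^2e^{-g}/4\big)\le3ke^{-s}.$$
So with high probability $U\le ke^{-0.9s}$.

Suppose that a solution $x$ has error at most $c_0s^2$, where $c_0$ is a small constant. Put $v=u-\bar u\mathbf 1$. At most $8c_0n\le n/100$ items have $|v_i|>s/4$. Lemma 3.4, applied at both ends, gives
$$\max x-\min x\le g+s/2+2K<\rho .$$
A translate of $x$ is thus in the interior of the box, so $\nabla F(x)=0$.

Assign to each comparison the number $\phi=f(x_{\rm loser}-x_{\rm winner})\in(0,1)$. The equation $\partial_SF(x)=0$ says that the sum of $\phi$ over wins of $S$ against $S^c$ equals its sum over wins of $S^c$ against $S$. If all wins of the latter kind are upsets, then
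$$\sum_{\text{wins of }S\text{ against }S^c}\phi\le U. \tag{3.4}$$
If $\gamma=1$, then $k=1$ and $U=0$, and (3.4) for $S=V_+$ is a contradiction. Assume now that $\gamma<1$, so that $k\to\infty$ and $kp\to1$.

Call two items of $V_0$ an *isolated pair* if they meet exactly once and neither meets any other item of $V_0$. The following three facts hold with high probability.

1. There are at least $k/100$ isolated pairs. Indeed, their number has mean $(e^{-4}+o(1))k$ and second factorial moment $(e^{-8}+o(1))k^2$.
2. Each item of $V_0$ has at least $d/2$ losses to $V_+$ and at least $d/2$ wins against $V_-$. This follows from Chernoff's bound.
3. If $N_a$ counts the comparisons between $a\notin V_0$ and $V_0$, then $\sum_aN_a^2\le Cn$. This follows from Chebyshev's inequality, since the $N_a$ are independent binomial variables with bounded means.

Let $I$ be the set of winners of the isolated pairs. Then (3.4) applies to each of the sets $V_+$, $V_+\cup I$ and $V_+\cup V_0$.

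With the data fixed, choose an isolated pair uniformly at random, with winner $i$ and loser $j$. Then choose uniformly a loss of $i$ to some $a\in V_+$, and a win of $j$ against some $b\in V_-$. Any given comparison is chosen in either of these last two steps with probability at most $200/(kd)$. Write $\mathbb E'$ for the average over these choices. By (3.4),
$$\mathbb E'f(x_i-x_a)\le\frac{Ce^{-0.9s}}d,\qquad\mathbb E'f(x_j-x_i)\le Ce^{-0.9s},\qquad\mathbb E'f(x_b-x_j)\le\frac{Ce^{-0.9s}}d .$$
By the third fact and the Cauchy-Schwarz inequality,
$$\mathbb E'(|v_a|+|v_b|)\le\frac{200}{kd}\sum_{a'\notin V_0}N_{a'}|v_{a'}|\le C\sqrt{c_0}\,s .$$
The constants here do not depend on $c_0$. By Markov's inequality, some choice makes all four quantities at most five times their means.

Now $f(-y)\le q\le1/2$ implies $y\ge\log(1/(2q))$. Adding the three gaps along the chain $a,i,j,b$ gives
$$x_a-x_b\ge2\log d+2.7s-C=g+0.7s-C .$$
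But $x_a-x_b=g+v_a-v_b\le g+C\sqrt{c_0}\,s$. For small $c_0$ this is a contradiction. ∎

**Lemma 3.2.** *Let $H(a,b)=1-\sqrt{f(a)f(b)}-\sqrt{f(-a)f(-b)}$. Then $H(a,b)\ge ce^{-|a|}\min\{1,(a-b)^2\}$. With high probability, every $x\in[0,n\rho]^n$ with $F(x)\ge F(r)$ satisfies*
$$\sum_{i,j}H(M_{ij},x_i-x_j)\le Cn^2(\log n)/d .$$

*Proof.* By symmetry assume $a\le0$. We have $2H(a,b)\ge(\sqrt{f(a)}-\sqrt{f(b)})^2$. The function $\sqrt f$ is increasing, with derivative at least $ce^{a/2}$ on $[a-1,a+1]$. This gives the first claim.

Denote the sum in the statement by $\mathcal H(x)$. For fixed $x$, independence gives
$$\mathbb Ee^{(F(x)-F(r))/2}=\prod_{i,j}\big(1-pH(M_{ij},x_i-x_j)\big)\le e^{-p\mathcal H(x)} .$$
A grid of mesh $n^{-2}$ in $[0,n\rho]^n$ has at most $e^{4n\log n}$ points. By Markov's inequality and a union bound, with high probability no grid point has both $F(x)\ge F(r)-2$ and $p\mathcal H(x)\ge5n\log n$. Rounding to the grid changes each of $F$ and $\mathcal H$ by at most 2. ∎

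**Lemma 3.3.** *For disjoint sets $S,T$, let $w(S,T)=2p\sum_{i\in S,j\in T}f'(M_{ij})$. Call $w(S)=w(S,S^c)$ the weight of the cut $S$, and let $w_*$ be its minimum over nonempty proper subsets. If $w_*\ge\log^2n$, the following holds with high probability.*

*Let $x\in\mathbb R^n$, $u=x-r$ and $S_t=\{i:u_i>t\}$. Suppose that $\min u\le t_0<t_1\le\max u$, and that $\partial_{S_t}F(x)\ge0$ for all $t\in[t_0,t_1)$. Then*
$$t_1-t_0\le\delta:=C\rho\log^{3/2}n/\sqrt{w_*}.$$

*Proof.* Define $\widehat w$ like $w$, with $A_{ij}$ in place of $2p$, and put $\eta=4\sqrt{(\log n)/w_*}=o(1)$. Both $\widehat w(S)-w(S)$ and $\partial_SF(r)$ are sums of independent centered variables bounded by one, with total variance at most $w(S)$. By Bernstein's inequality,
$$|\widehat w(S)-w(S)|\le\eta w(S)\quad\text{and}\quad|\partial_SF(r)|\le\eta w(S) \tag{3.5}$$
except with probability $4n^{-6w(S)/w_*}$. The cut-counting theorem [7] states that, for every integer $j\ge1$, a connected weighted graph on $n$ vertices has at most $n^{2j}$ cuts of weight at most $j$ times the minimum. So (3.5) holds for all cuts except with probability $\sum_{j\ge1}4n^{2j+2-6j}=o(1)$.

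Put $h=C_1\eta\le1$, where $C_1$ is a large constant. For $t\in[t_0,t_1)$, let $S=S_t$ and $S'=S_{t+h}$. We claim that some cell $I$ satisfies
$$|S'\cap I|<\tfrac12|S\cap I|\quad\text{or}\quad|I\setminus S'|>2|I\setminus S|. \tag{3.6}$$

Suppose not. Since $|f''|\le f'$, the weights $f'(M_{ij})$ vary by a bounded factor on each product of two cells. Hence $w(S',S^c)\ge cw(S)$ and $w(S')\le Cw(S)$. Both $w$ and $\widehat w$ satisfy the identity
$$2w(S',S^c)=w(S)+w(S')-w(S\setminus S').$$
It shows first that $w(S\setminus S')\le Cw(S)$. Together with (3.5), it then gives $\widehat w(S',S^c)\ge(c-C\eta)w(S)$.

For $i\in S$ and $j\notin S$ we have $u_i>u_j$, and $u_i-u_j>h$ if $i\in S'$. Therefore
$$\begin{aligned}0\le\partial_SF(x)&=\partial_SF(r)-\sum_{i\in S,\,j\notin S}A_{ij}\big(f(M_{ij}+u_i-u_j)-f(M_{ij})\big)\\&\le\eta w(S)-e^{-1}h\,\widehat w(S',S^c).\end{aligned}$$
The right side is negative for large $C_1$. This proves the claim.

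As $t$ increases in steps of $h$, each alternative in (3.6) can occur at most $1+\log_2n$ times for each cell. There are at most $\rho+1$ cells, so $t_1-t_0\le Ch\rho\log n$. ∎

**Lemma 3.4.** *Let $K=4\lceil2/\gamma\rceil$. If at least $n/3$ items share the lowest rating, then with high probability every solution $x$ of (3.1) or (3.2) has more than $n/100$ coordinates within $K$ of $\min x$. The same holds for the highest rating and $\max x$.*

*Proof.* With high probability, each item takes part in at most $3d$ comparisons and wins at least $d/4$ of them. A binomial variable with mean $\mu$ exceeds $2\mu+y$ with probability at most $e^{-y}$. Apply this to $|\Omega\cap(S\times S')|$ and $|\Omega\cap(S'\times S)|$ with $y=4|S'|\log n$. There are at most $(2n)^j$ pairs $S\subseteq S'$ with $|S'|=j$. So with high probability all such pairs satisfy
$$\sum_{i\in S,\,j\in S'}A_{ij}\le4p|S||S'|+8|S'|\log n .$$

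For $t\ge\min x$, let $S=\{i:x_i\le t\}$ and $S'=\{i:x_i\le t+4\}$, and suppose that $|S'|\le n/100$. The coordinates in $S^c$ can be lowered, so (3.3) gives
$$0\ge\partial_SF(x)\ge\big(\tfrac14-3e^{-4}-\tfrac4{100}\big)d|S|-8|S'|\log n .$$
Hence $|S|\le60|S'|(\log n)/d$. If the conclusion were false, we could apply this $\lceil2/\gamma\rceil$ times and find that fewer than one coordinate equals $\min x$.

For the highest rating, exchange wins and losses and use the sets $\{i:x_i\ge t\}$. When such a set is proper, its coordinates can be lowered. ∎

## 4. Connection to Previous Work on Ranking

The bound of Davenport, Plan, van den Berg and Wootters [3] contains a factor of order $e^\rho$, which is absent from the statement in [9]. Their lower bound has a smaller exponential factor and concerns an entire nuclear norm ball. Theorem 2.1 shows that the sample size $ne^{2\rho}$ suggested by their upper bound is needed by their estimator in our regime, even on pairwise comparison matrices and even for ranking by (2.2).

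Lee and Chen [8] give minimax rates for the winning probabilities $f(M_{ij})$ over a nuclear norm ball of skew-symmetric matrices. That loss does not detect the distortion in our example, which occurs on entries whose probabilities are close to 0 or 1. Minimizing the nuclear norm under margin constraints, as in Lemma 2.3, is the maximum-margin matrix factorization of Srebro, Rennie and Jaakkola [12].

The direct approach is maximum likelihood in the Bradley-Terry-Luce model. For bounded $\rho$, the box-constrained estimator attains the optimal rate $n/m$ [11], and its bias is studied in [13]. For growing $\rho$, the closest guarantees we know concern the unconstrained estimator. They are the $\ell_2$-type bound of Bong and Rinaldo [1] and the entrywise bound of Yang and Ma [15]; see also [5]. Their worst-case forms under our sampling model tend to zero only for $\beta<\gamma/2$. Bong and Rinaldo also show that the estimator exists for $\beta<\gamma$. Theorem 3.1 shows that a box constraint permits four times the range in those error bounds, and no more. For regularly spaced ratings, Chen, Gao and Zhang [2] obtain optimal ranking rates without a bounded dynamic range.

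The example for (3.1) uses the classical obstruction of an undefeated item [4]. The example for (3.2) is instead an incidental parameter effect in the sense of Neyman and Scott [10]. When $\gamma<1$, the number of wins of $V_-$ against $V_+$ has order $n^{1-\gamma-2\epsilon}\to\infty$. With high probability the directed graph of wins is strongly connected on each large group, and hence on all items. Ford's unconstrained estimator [4] therefore exists. It satisfies $\nabla F=0$, so our proof shows that it too has error at least $c\log^2n$.

The data in this example nevertheless determine $g$. The three groups can be identified from their winning fractions, which are close to $3/4$, $1/2$ and $1/4$. The log-odds of the comparisons between $V_+$ and $V_-$ is then $g+o(1)$ with high probability.

Several of our tools are borrowed. Lemma 3.2 is a standard likelihood ratio argument, as in [14], and Theorem 3.1(a) is a routine consequence included for comparison. Lemmas 3.3 and 3.4 use the level-set method of [6, 15]. Combining it with cut counting [7] and a partition into cells lets us work with the minimum cut of the Fisher information, without losing an additional exponential factor in $\rho$.

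## 5. Conclusion

For $m=n^{1+\gamma}$ and $\rho=\beta\log n$, we have located the worst-case dynamic range at which each approach in [9] stops recovering the comparison matrix. The results support that paper's preference for the direct approach. Matrix completion followed by the Borda count can put the two best groups in the wrong order, while the direct approach continues to rank correctly. For recovering the matrix, the direct approach doubles the admissible range, and replacing its $\ell_1$ constraint by a box doubles it again.

These thresholds are limits of the three estimators, and we do not claim them for arbitrary procedures. In particular, the reversal concerns (2.2) and need not affect other ways of ranking from $\widehat M$. We have not treated the critical values of $\beta$, polylogarithmic $m/n$, or the performance of the matrix approach on the evenly spaced ratings simulated in [9].
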